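\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{ax}{Ax--Schanuel Theorem}

\title{The Span of One Outbreak in Networked SIR \& SEIR Models with Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What one outbreak reveals about the infection rates of a networked SIR or SEIR model is decided by the linear span of its infection levels. We determine this span. In continuous time it is the output of a finite refinement procedure, for every network, all positive progression and recovery rates, and every initial state with susceptibles at each node. In discrete time the same holds for all but finitely many sampling parameters, and exceptions do occur. For an outbreak that starts at one node of a strongly connected network with common progression and recovery rates, the answer is given by color refinement. We deduce exact conditions for identifying transportation rates from noiseless data. The proof combines the final size relation with the Ax--Schanuel theorem.
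\end{abstract}

\section{Introduction}

An outbreak happens once, on a network and from a starting point that the observer does not choose. Whether its record can separate the effects of road, rail and air travel is therefore a question about a single trajectory. Vrabac, Stern and Par\'e \cite{vsp} formulate a networked SEIR model with transportation networks. For one contact network, they show that the rates can be recovered exactly when the data satisfy certain rank conditions. They do not determine which outbreaks satisfy these conditions. The conditions, and their analogues for several networks, depend only on the linear span of the infection levels. We therefore ask: \emph{given the networks, the rates and the initial state, what is this span?}

We answer this question, assuming positive progression and recovery rates and some susceptibles at every node. The span equals a subspace $\cW$ that is computed without solving the model. In continuous time there are no exceptional networks, rates or initial states (Theorem~\ref{thm:span}). In discrete time, each model has at most finitely many exceptional sampling parameters (Theorem~\ref{thm:disc}). One consequence is that, on a strongly connected network, the conditions of \cite{vsp} are met for all but finitely many sampling parameters (Theorem~\ref{thm:auto}).

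The answer is simplest when the outbreak starts at one node, the network is strongly connected, and the nodes share their progression and recovery rates. Then $\cW$ consists of the vectors that are constant on the cells produced by color refinement (Theorem~\ref{thm:color}), and identifiability of transportation rates becomes a condition on this partition (Theorem~\ref{thm:id}). Two such continuous-time SEIR outbreaks on $n$ nodes have the same average infected and removed curves if and only if they have the same seed size, progression and recovery rates, and rooted quotient network (Theorem~\ref{thm:avg}).

Earlier work has shown that full span, or persistent excitation, governs network reconstruction \cite{angulo}, and that reconstruction from an epidemic is often ill-conditioned \cite{prasse,kh}. For an SIR model with diffusion, Beaufort et al.\ \cite{beaufort} prove full span for almost every network and initial state. Such a statement does not decide the question for a given graph or a single seed. The closest work is by Keliger and Horv\'ath \cite{kh}, on the SIS model. They prove full span when there is no recovery and all weighted degrees are distinct. They also conjecture that equitable partitions compatible with the recovery rates and the initial state are the only obstruction. For SIR and SEIR we prove this for the single-source outbreaks above, show that it fails for general initial states, and give the criterion that replaces it.

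It is known that equitable partitions give invariant subspaces, both for epidemics \cite{bonaccorsi} and for linear networks \cite{rahmani}, and our easy inclusion follows that idea. The work lies in showing that nothing else confines a trajectory. For this we apply Ax's theorem \cite{ax} to the final size relation, which goes back to \cite{km}, on the Zariski closure of the trajectory. Differential algebra has also been used to prove independence results for planar Lotka--Volterra systems \cite{duan}.

Section~\ref{sec:models} sets up the models and Section~\ref{sec:analysis} determines the span. Section~\ref{sec:est} applies the result to estimation, and Section~\ref{sec:ex} gives examples.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\bar x$ for the mean of the entries of $x$, and $\1_C$ for the indicator vector of $C\subseteq[n]$, with $\1=\1_{[n]}$. For a partition $\Pi$ of $[n]$, the space $F_\Pi\subseteq\RR^n$ consists of the vectors that are constant on each cell. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Transcendence degrees are taken over $\CC$.

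\section{Networked SIR \& SEIR Models}\label{sec:models}

Let $A^0$ be the contact network and $A^1,\dots,A^L$ the transportation networks, all nonnegative $n\times n$ matrices. The diagonal matrices $B^{E,l}$ and $B^l$ hold the rates at which the nodes are infected, through network $l$, by exposed and by confirmed cases. Put
\[
K^E=\sum_{l=0}^L B^{E,l}A^l,\qquad K^P=\sum_{l=0}^L B^lA^l .
\]
The vectors $s,e,p,r\in\RR^n$ hold the susceptible, exposed, infected and removed levels. The progression and recovery rates are $\sigma=\diag(\sigma_i)$ and $\gamma=\diag(\gamma_i)$.

We treat both models at once by collecting the infection levels in $z\in\RR^d$. For the SIR model, $d=n$, $z=p$, $K=K^P$, $J=I$ and $V=\gamma$. For the SEIR model, $d=2n$ and
\[
z=\begin{bmatrix}e\\p\end{bmatrix},\quad K=\begin{bmatrix}K^E&K^P\end{bmatrix},\quad J=\begin{bmatrix}I\\ \0\end{bmatrix},\quad V=\begin{bmatrix}\sigma&\0\\-\sigma&\gamma\end{bmatrix}.
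\]
The force of infection is $\iota=Kz$. With $x=(s,z)$, define
\[
f(x)=\big(-\diag(s)Kz,\ \ J\diag(s)Kz-Vz\big).
\]
The discrete-time model of \cite{vsp}, with sampling parameter $h>0$, is
\begin{equation}\label{eq:disc}
x^{k+1}=x^k+hf(x^k),\qquad r^{k+1}=r^k+h\gamma p^k .
\end{equation}
Its continuous-time counterpart, with the same initial state, is
\begin{equation}\label{eq:cont}
\dot x=f(x),\qquad \dot r=\gamma p .
\end{equation}

\begin{assumption}\label{as:1}
We have $K\ge\0$. For all $i\in[n]$ we have $\sigma_i,\gamma_i>0$ and $s^0_i>0$, and the initial levels of node $i$ are nonnegative and sum to one.
\end{assumption}

We call $h$ \emph{admissible} if $h\sigma_i\le1$, $h\gamma_i<1$ and $h(K\1)_i<1$ for all $i$. Conditions on $\sigma$ are omitted for the SIR model. For admissible $h$, the induction in \cite[Lemma 2]{vsp} keeps all levels in $[0,1]$ and gives $s_i^k>0$.

The matrix $V$ is invertible, and every real or complex solution of \eqref{eq:cont} satisfies
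\begin{equation}\label{eq:bal}
s_i(t)=s_i(0)\exp\Big(-\int_0^t\iota_i\Big),\qquad \frac{\dd}{\dd t}\,V^{-1}(z+Js)=-z .
\end{equation}
Also $\dot z=M(s)z$, where $M(s)=J\diag(s)K-V$. The next lemma is a continuous-time version of \cite[Theorem 2]{vsp}. Its first two parts do not need irreducibility.

\begin{lemma}\label{lem:basic}
Consider \eqref{eq:cont} under Assumption~\ref{as:1}, and let $D=\{a\in[d]:z_a\not\equiv0\}$.
\begin{enumerate}
\item The solution is analytic on $[0,\infty)$, has $s>\0$ and $z\ge\0$, and converges to a point $(s^*,\0)$.
\item If $D\ne\emptyset$, the principal submatrix $M(s^*)_{DD}$ is Hurwitz.
\item If $n\ge2$, $K^P$ is irreducible and $z^0\ne\0$, then $\iota_i\not\equiv0$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{eq:bal}, $s>\0$. So $M(s)$ is Metzler and $z\ge\0$. Thus $s$ is nonincreasing and $r$ is nondecreasing. The levels of each node sum to one, so the solution is bounded and global. It is analytic because $f$ is polynomial. By \eqref{eq:bal}, $z$ is integrable, and since $\dot z$ is bounded, $z\to\0$.

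2) We have $\dot z_a\ge-V_{aa}z_a$, so $z_D(t)>\0$ for large $t$. Since $s\ge s^*$, we also have $\dot z_D\ge M(s^*)_{DD}z_D$. The largest real part $\lambda$ of an eigenvalue of this Metzler matrix is itself an eigenvalue, with a nonzero left eigenvector $w\ge\0$. If $\lambda\ge0$, then $w^\top z_D$ is nondecreasing and eventually positive, which contradicts 1).

3) If $p_j\equiv0$, the equations of node $j$ force $\iota_j\equiv0$ and, for SEIR, $e_j\equiv0$. Hence some $p_j\not\equiv0$. If $p_j\not\equiv0$ and $K^P_{ij}>0$, then $\iota_i\not\equiv0$, and so $p_i\not\equiv0$. By irreducibility this reaches every node.
\end{proof}

\section{Analysis of Models}\label{sec:analysis}

We first study the polynomial relations that hold along one outbreak, and then use them to find its span.

\subsection{Polynomial Relations}

We use the following case of \cite[Theorem 3]{ax}.

\begin{ax}
Let $g_1,\dots,g_N$ be holomorphic on a connected open subset of $\CC^q$, and suppose that no nontrivial $\QQ$-linear combination of them is constant. Then
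\[
\trdeg\CC(g_1,\dots,g_N,\exp g_1,\dots,\exp g_N)\ \ge\ N+\rank(\dd g_1,\dots,\dd g_N),
\]
where the rank is taken over the field of meromorphic functions.
\end{ax}

By \eqref{eq:bal}, a $\QQ$-linear relation among the $\iota_i$ gives a multiplicative relation among the $s_i$. The next theorem shows that these account for all algebraic dependence among the $s_i$.

\begin{theorem}\label{thm:alg}
Consider \eqref{eq:cont} under Assumption~\ref{as:1}. Let $m$ be the dimension of the $\QQ$-span of the functions $\iota_1,\dots,\iota_n$.
\begin{enumerate}
\item The functions $s_1,\dots,s_n$ generate a field of transcendence degree $m$.
\item If a polynomial $P$ satisfies $P(s(t),z(t))\equiv0$, then $P(s(t),\0)\equiv0$.
\item If $\iota_{i_1},\dots,\iota_{i_c}$ are distinct nonzero functions, then $1,s_{i_1},\dots,s_{i_c}$ are linearly independent over $\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
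If $m=0$, then $s$ is constant. Parts 1) and 3) are then trivial, and 2) follows by letting $t\to\infty$. So let $m\ge1$, and number the nodes so that $\iota_1,\dots,\iota_m$ is a basis. Choose an integer $b\ge1$ and vectors $\nu_i\in\mathbb{Z}^m$ with $b\,\iota_i=\sum_{j\le m}\nu_{ij}\iota_j$. Then
\begin{equation}\label{eq:mono}
s_i=s_i^0\prod_{j\le m}u_j^{\nu_{ij}},\qquad u_j(t)=\exp\Big(-\frac1b\int_0^t\iota_j\Big).
\end{equation}
So the transcendence degree in 1) is at most $m$.

\emph{Step 1: the Zariski closure.} Let $\mathfrak p\subset\CC[s,z]$ be the ideal of polynomials that vanish on the trajectory. It is prime, because analytic functions on $[0,\infty)$ form an integral domain. Its zero set $X\subseteq\CC^{n+d}$ is an irreducible variety of some dimension $q\ge1$. By analyticity, every tail of the trajectory is Zariski dense in $X$.

The ideal $\mathfrak p$ is closed under the Lie derivative along $f$. Hence, along a complex solution that starts in $X$, every element of $\mathfrak p$ has zero Taylor series at $t=0$. Such a solution therefore stays in $X$ as long as it exists. In particular it has $z_a=0$ for $a\notin D$, and so $\dot z_D=M(s)_{DD}z_D$.

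\emph{Step 2: the final state as a function on $X$.} By Lemma~\ref{lem:basic} and Lyapunov's theorem, there are a Hermitian inner product on $\CC^D$ and $\alpha,\delta>0$ such that
\[
\mathrm{Re}\,\langle M(s)_{DD}v,v\rangle\le-\alpha\|v\|^2\quad\text{for all } v\in\CC^D \text{ and all complex } s \text{ with } |s-s^*|\le\delta .
\]
While a solution in $X$ keeps $|s-s^*|\le\delta$, it satisfies $\|z_D(t)\|\le\|z_D(0)\|\exp(-\alpha t)$ and $|\dot s|\le\kappa\|z_D\|$, for a constant $\kappa>0$. Let
\[
\Omega=\{(s,z)\in X:\ |s-s^*|<\delta/2,\ \|z_D\|<\alpha\delta/(2\kappa)\}.
\]
Starting in $\Omega$, the vector $s$ moves by less than $\delta/2$ in total. So the solution exists and obeys these bounds for all $t\ge0$.

The relatively open set $\Omega$ contains a tail of the trajectory. This tail is not contained in the singular locus of $X$, which is a proper subvariety. So there is $t_0>0$ such that $x(t_0)\in\Omega$ is a smooth point of $X$. Let $U\subseteq\Omega$ be a neighborhood of $x(t_0)$ in $X$ that is biholomorphic to a ball in $\CC^q$. In Steps 2 and 3, $s$ and $z$ without a time argument denote the coordinate functions on $U$. For $\xi\in U$, let $z(t;\xi)$ be the infection levels of the solution that starts at $\xi$, and put
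\[
y(\xi)=-\int_0^\infty Kz(t;\xi)\,\dd t,\qquad \pi_i=s_i\exp y_i .
\]
The integral converges uniformly, so $y$ and $\pi$ are holomorphic on $U$. By \eqref{eq:bal}, the solution from $\xi$ converges to $(\pi(\xi),\0)$. Since $X$ is closed,
\begin{equation}\label{eq:inX}
(\pi(\xi),\0)\in X\quad\text{for all }\xi\in U .
\end{equation}
Integrating the second identity in \eqref{eq:bal} gives the final size relation
\begin{equation}\label{eq:final}
y=-KV^{-1}\big(z+J(s-\pi)\big).
\end{equation}
No $s_i$ vanishes at $x(t_0)$. Hence both $y_i$ and $\exp y_i=\pi_i/s_i$ lie in the field $\CC(s,z,\pi)$ of meromorphic functions on $U$.

\emph{Step 3: a lower bound for $\trdeg\CC(\pi)$.} For $t$ near $t_0$ we have $y(x(t))=-\int_t^\infty\iota$, whose derivative is $\iota(t)$. So no nontrivial $\QQ$-linear combination of $y_1,\dots,y_m$ is constant on $U$.

Let $\rho=\rank(\dd y_1,\dots,\dd y_m)$. The differentials of the coordinates $s,z$ have rank $q$ on $U$. We can therefore choose coordinates $\zeta_1,\dots,\zeta_{q-\rho}$ among them such that $\dd y_1,\dots,\dd y_m,\dd\zeta_1,\dots,\dd\zeta_{q-\rho}$ have rank $q$. The $\dd\zeta_j$ are independent modulo the span of the $\dd y_i$. So a constant $\QQ$-linear combination of $y_1,\dots,y_m,\zeta_1,\dots,\zeta_{q-\rho}$ involves no $\zeta_j$, and is thus trivial.

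By the Ax--Schanuel theorem, these $m+q-\rho$ functions and their exponentials have transcendence degree at least $m+2q-\rho$. Discarding the $q-\rho$ functions $\exp\zeta_j$ leaves transcendence degree at least $m+q$. All remaining functions lie in $\CC(s,z,\pi)$. Since $U\subseteq X$, we have $\trdeg\CC(s,z)\le q$. Therefore
\begin{equation}\label{eq:low}
\trdeg\CC(\pi)\ge m .
\end{equation}

\emph{Step 4: conclusion.} Let $\mathfrak q=\mathfrak p\cap\CC[s]$ and $\mathfrak q'=\{Q\in\CC[s]:Q(\pi)\equiv0\text{ on }U\}$. Both ideals are prime. By \eqref{eq:inX},
\begin{equation}\label{eq:restrict}
P\in\mathfrak p\ \Longrightarrow\ P(\cdot,\0)\in\mathfrak q' ,
\end{equation}
and in particular $\mathfrak q\subseteq\mathfrak q'$. The variety of $\mathfrak q$ has dimension at most $m$ by \eqref{eq:mono}, and that of $\mathfrak q'$ has dimension at least $m$ by \eqref{eq:low}. A proper subvariety of an irreducible variety has smaller dimension. Hence $\mathfrak q=\mathfrak q'$ and the common dimension is $m$. This proves 1), and with \eqref{eq:restrict} it proves 2).

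By 1) and \eqref{eq:mono}, $u_1,\dots,u_m$ are algebraically independent. Distinct nonzero $\iota_i$ have distinct nonzero exponent vectors $\nu_i$. Distinct Laurent monomials in algebraically independent functions are linearly independent, which proves 3).
\end{proof}

\subsection{The Span in Continuous Time}

Let $W\subseteq\RR^d$ be a subspace. Nodes $i$ and $j$ belong to the same \emph{class} of $W$ if $(Kw)_i=(Kw)_j$ for all $w\in W$. A class, and each of its nodes, is \emph{active} if this common value is nonzero for some $w\in W$. Let $\cC(W)$ be the set of active classes, and define
\[
v_C=J\diag(s^0)\1_C,\qquad \cR(W)=W+VW+\spn\{v_C:C\in\cC(W)\}.
\]
Starting from $\spn\{z^0\}$, apply $\cR$ until the subspace stops growing, which takes at most $d$ rounds. Call the result $\cW$. Each iterate has a basis of vectors of the form $V^jz^0$ and $V^jv_C$ with $j\le d$, so for rational data $\cW$ is computable in polynomial time.

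If $W\subseteq W'$, each active class of $W$ is a union of active classes of $W'$, and so $\cR(W)\subseteq\cR(W')$. Induction on the rounds then gives two descriptions of $\cW$:
\begin{enumerate}
\item[(a)] it is the smallest subspace that contains $z^0$ and is fixed by $\cR$;
\item[(b)] it is the smallest $V$-invariant subspace that contains $z^0$ and all $v_C$ with $C\in\cC(\cW)$.
\end{enumerate}

\begin{theorem}\label{thm:span}
Consider \eqref{eq:cont} under Assumption~\ref{as:1}. For every interval $\mathcal T\subseteq[0,\infty)$ of positive length,
\[
\spn\{z(t):t\in\mathcal T\}=\cW .
\]
Moreover, the solution of \eqref{eq:disc} has $z^k\in\cW$ for all $h$ and $k$.
\end{theorem}

\begin{proof}
Let $\mathcal U=\spn\{\diag(s^0)\1_C:C\in\cC(\cW)\}$, so that $J\mathcal U\subseteq\cW$. Take $s\in s^0+\mathcal U$ and $z\in\cW$. Then $s_i/s_i^0$ and $(Kz)_i$ are constant on each class of $\cW$, and $(Kz)_i=0$ at inactive nodes. So $\diag(s)Kz\in\mathcal U$ and $f(s,z)\in\mathcal U\times\cW$. The affine space $(s^0+\mathcal U)\times\cW$ is therefore invariant under both \eqref{eq:disc} and \eqref{eq:cont}, and it contains $x^0$.

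Let $Z$ be the span in the statement. By analyticity it does not depend on $\mathcal T$. Thus $z^0\in Z\subseteq\cW$, and by (a) it suffices to show that $\cR(Z)=Z$. The classes of $Z$ are the groups of nodes with the same function $\iota_i$. By \eqref{eq:bal}, $s_i/s_i^0$ is the same function $\phi_C$ for all $i$ in a class $C$, and
\begin{equation}\label{eq:Js}
Js(t)=Js^0+\sum_{C\in\cC(Z)}(\phi_C(t)-1)\,v_C .
\end{equation}

Let $w\in Z^\perp$ and $u=(V^{\top})^{-1}w$. By \eqref{eq:bal}, $u^\top(z+Js)$ has derivative $-w^\top z=0$, so it equals a constant $c$. Part 2) of Theorem~\ref{thm:alg}, applied to $P=u^\top(z+Js)-c$, gives
\[
u^\top Js(t)\equiv c,\qquad\text{and hence}\qquad u^\top z(t)\equiv0 .
\]
The second identity shows that $(V^\top)^{-1}$ maps $Z^\perp$ into itself, and therefore onto itself. So $VZ=Z$, and $u$ ranges over all of $Z^\perp$. The first identity, with \eqref{eq:Js} and part 3) of Theorem~\ref{thm:alg}, gives $u^\top v_C=0$ for every $C\in\cC(Z)$. So every such $v_C$ lies in $Z$, and $\cR(Z)=Z$.
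\end{proof}

In particular, two nodes are in the same class of $\cW$ if and only if $\iota_i\equiv\iota_j$ in \eqref{eq:cont}, and node $i$ is active if and only if $\iota_i\not\equiv0$. By (b), the outbreak spans as much as it would if an experimenter could choose the incidence in each active class freely.

\subsection{The Span in Discrete Time}

Call $h$ \emph{regular} if the solution of \eqref{eq:disc} satisfies $\spn\{z^k:k\ge0\}=\cW$.

\begin{theorem}\label{thm:disc}
Consider \eqref{eq:disc} under Assumption~\ref{as:1}. Let $G\in\RR^{N\times d}$ satisfy $G\cW=\RR^N$. There is a $k_0$ such that, for each $k\ge k_0$, the vectors $Gz^k,\dots,Gz^{k+N-1}$ are linearly independent for all but finitely many $h$. In particular, all but finitely many $h$ are regular.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:span}, the entries of $Gz(t)$ are linearly independent analytic functions. So their Wronskian is nonzero at some $t^*>0$.

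For a polynomial map $P(x,h)$, let $\Delta P(x,h)=\big(P(x+hf(x),h)-P(x,h)\big)/h$. This is again polynomial, and at $h=0$ it is the Lie derivative of $P(\cdot,0)$. Put $g(x)=Gz$ and $\Psi=\det[g,\Delta g,\dots,\Delta^{N-1}g]$. Then $\Psi(x(t),0)$ is the Wronskian. Since $h^j\Delta^jg(x^k,h)$ is the $j$th forward difference of $Gz^k$, column operations give
\begin{equation}\label{eq:cas}
\det[Gz^k,\dots,Gz^{k+N-1}]=h^{N(N-1)/2}\,\Psi(x^k,h).
\end{equation}
Take $h=t^*/k$ and let $k\to\infty$. Euler's method converges, so $x^k\to x(t^*)$. Hence, for all $k$ beyond some $k_0$, \eqref{eq:cas} is nonzero at $h=t^*/k$. For fixed $k$ it is a polynomial in $h$, so it has finitely many zeros.

The last claim is trivial if $\cW=\{\0\}$. Otherwise take $N=\dim\cW$ and recall that $z^k\in\cW$.
\end{proof}

\subsection{Outbreaks from a Single Source}

For $F\subseteq\RR^n$, write $\hat F=F$ for the SIR model and $\hat F=F\times F$ for the SEIR model. A partition $\Pi$ is \emph{equitable} if $K\hat F_\Pi\subseteq F_\Pi$. This means that, for any cells $C$ and $C'$, the sum $\sum_{j\in C'}K^P_{ij}$ is the same for all $i\in C$, and likewise for $K^E$ in the SEIR model. These sums form the \emph{quotient matrices}. The coarsest equitable refinement of a given partition is found by color refinement, which splits cells according to these sums until nothing changes.

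\begin{assumption}\label{as:2}
We have $n\ge2$, $K^P$ is irreducible, and all nodes have the same rates $\sigma$ and $\gamma$. The initial state is $z^0=\epsilon J\1_{\{o\}}$, $s^0=\1-\epsilon\1_{\{o\}}$, for a node $o$ and some $0<\epsilon<1$.
\end{assumption}

The next lemma allows several seeds, which we need in Section~\ref{sec:avg}.

\begin{lemma}\label{lem:eq}
Let Assumption~\ref{as:1} hold, with the same $\sigma$ and $\gamma$ at all nodes. Let $z^0=\epsilon J\1_O$ and $s^0=\1-\epsilon\1_O$, with $O\neq\emptyset$ and $0<\epsilon<1$. Suppose that all nodes are active for $\cW$ and that $O$ lies in one class of $\cW$. Let $\Pi$ be obtained from $\cC(\cW)$ by splitting $O$ off from its class. Then $\cW=\hat F_\Pi$, and $\Pi$ is the coarsest equitable partition in which $O$ is a union of cells.
\end{lemma}

\begin{proof}
For every subspace $F\subseteq\RR^n$, the smallest $V$-invariant subspace containing $JF$ is $\hat F$. For SIR this holds because $V$ is scalar. For SEIR it holds because $\hat F$ is $V$-invariant and $V(v,\0)=(\sigma v,-\sigma v)$.

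For each class $C$, the vector $\diag(s^0)\1_C$ is $\1_C$ or $\1_C-\epsilon\1_O$. So $z^0$ and the $v_C$ span $JF_\Pi$, and (b) gives $\cW=\hat F_\Pi$. Vectors in $K\cW$ are constant on classes, so $\Pi$ is equitable.

Let $\Pi'$ be any equitable partition in which $O$ is a union of cells. The classes of $\hat F_{\Pi'}$ are unions of cells, and $s^0\in F_{\Pi'}$. So $\hat F_{\Pi'}$ is fixed by $\cR$, and it contains $z^0$. By (a) it contains $\hat F_\Pi$, so $\Pi'$ refines $\Pi$.
\end{proof}

\begin{theorem}\label{thm:color}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\Pi$ be the coarsest equitable partition that has $\{o\}$ as a cell. Then $\cW=\hat F_\Pi$.
\end{theorem}

\begin{proof}
All nodes are active, by part 3) of Lemma~\ref{lem:basic} and Theorem~\ref{thm:span}. Apply Lemma~\ref{lem:eq} with $O=\{o\}$.
\end{proof}

For homogeneous spread on one network, $K^E=\beta^EA^0$ and $K^P=\beta A^0$ with $\beta>0$. Then $\Pi$, and with it $\cW$, depends only on $A^0$ and $o$.

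\section{Estimating Model Parameters}\label{sec:est}

We now apply these results to noiseless data. As in \cite{vsp}, parameters that enter the model linearly are \emph{identifiable} if they take the same value in every real solution of the linear equations given by the data.

\subsection{Data from Every Node}

\begin{theorem}\label{thm:id}
Let Assumption~\ref{as:1} hold. Suppose that all levels are known, either on an interval for \eqref{eq:cont}, or at all steps of \eqref{eq:disc} with $h$ admissible and regular.
\begin{enumerate}
\item A matrix $K'$ fits the data in place of $K$ if and only if $(K'-K)\cW=\{\0\}$. So an entirely unknown $K$ is identifiable if and only if $\cW=\RR^d$. If $K=\sum_a\theta_aK_a$ with known $K_a$, then $\theta$ is identifiable if and only if the restrictions of the $K_a$ to $\cW$ are linearly independent.
\item Let Assumption~\ref{as:2} hold as well, and let $H$ have the columns $\1_C$, $C\in\Pi$. Infection rates shared by all nodes are identifiable if and only if $A^0H,\dots,A^LH$ are linearly independent. With node-dependent infection rates, those of node $i$ are identifiable if and only if the $i$th rows of these matrices are linearly independent. An entirely unknown $K$ is identifiable if and only if every cell of $\Pi$ is a single node.
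\end{enumerate}
\end{theorem}

\begin{proof}
1) The matrix $K$ enters the model only through $Kz$. Since $s>\0$, the equations for $s$ determine $Kz$ along the data. So $K'$ fits if and only if it agrees with $K$ on the span of the data, which is $\cW$.

2) By Theorem~\ref{thm:color}, $\cW=\hat F_\Pi$, and $F_\Pi$ is the range of $H$. So a change in $K^E$ and $K^P$ fits the data if and only if each of the two changes annihilates $H$. The three claims follow.
\end{proof}

Color refinement separates all nodes in a fraction $1-o(1)$ of the simple graphs on $n$ nodes \cite{bes}. On a connected graph of this kind, every single-source homogeneous outbreak of \eqref{eq:cont} identifies $K$, whatever its seed and its positive rates.

In the SEIR model, node $i$ has $N=2(L+1)$ infection rates, and each time step gives one equation for them. Suppose that they are identifiable in the sense of Theorem~\ref{thm:id}. Then Theorem~\ref{thm:disc} applies to the map $G$ with entries $(A^le)_i$ and $(A^lp)_i$. So any sufficiently late window of $N$ steps identifies them for all but finitely many admissible $h$, and fewer steps never do. For $L=0$, which is the setting of \cite[Theorems 4 and 5]{vsp}, strong connectivity is already enough.

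\begin{theorem}\label{thm:auto}
Consider the SEIR model \eqref{eq:disc} under Assumption~\ref{as:1}, with $L=0$ and node-dependent rates. Suppose that $n\ge2$, $K^P$ is irreducible and $z^0\ne\0$. There is a $k_0$ such that, for each $k\ge k_0$ and all but finitely many admissible $h$, the data at times $k$, $k+1$ and $k+2$ identify all four rates of every node.
\end{theorem}

\begin{proof}
All nodes are active. So $\cW$ contains $\sum_Cv_C=(s^0,\0)$ and $V(s^0,\0)=(\sigma s^0,-\sigma s^0)$. The map $G_iz=\big((A^0e)_i,(A^0p)_i\big)$ sends these vectors to
\[
(A^0s^0)_i\,(1,0)\qquad\text{and}\qquad(A^0\sigma s^0)_i\,(1,-1).
\]
Row $i$ of $A^0$ is nonzero, so $G_i\cW=\RR^2$. The coordinates $e_i$ and $p_i$ do not vanish on $\cW$ either. Apply Theorem~\ref{thm:disc} to these $3n$ maps. For large $k$ and all but finitely many $h$, we get $p_i^k\ne0$, $e_i^k\ne0$ and $\det[G_iz^k,G_iz^{k+1}]\ne0$ for every $i$. The equation for $r_i$ then gives $\gamma_i$, the equation for $p_i$ gives $\sigma_i$, and the two equations for $s_i$ give both infection rates.
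\end{proof}

\subsection{Network Averages}\label{sec:avg}

The quality of the fit in \cite{vsp} is displayed through network averages. Theorem~\ref{thm:span} tells us exactly what these averages contain, because it also applies to the disjoint union of two networks.

\begin{theorem}\label{thm:avg}
Consider two SEIR models on $n$ nodes, each satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with seeds $o,o'$ and partitions $\Pi,\Pi'$. The following are equivalent.
\begin{enumerate}
\item In continuous time, the two models have the same $\bar p$ and $\bar r$ on some interval of positive length.
\item For infinitely many $h$, they have the same $\bar p^k$ and $\bar r^k$ for all $k$.
\item They have the same $\sigma$, $\gamma$ and $\epsilon$, and there is a bijection $\Pi\to\Pi'$ that maps $\{o\}$ to $\{o'\}$ and preserves the cell sizes and both quotient matrices.
\end{enumerate}
\end{theorem}

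\begin{proof}
Suppose that 3) holds. In each model the levels stay constant on cells, and the cell values follow the model defined by the quotient matrices. The two quotient models and their cell sizes coincide. This gives 1) and 2).

Suppose that 1) or 2) holds, and mark the second model with primes. The disjoint union of the models satisfies Assumption~\ref{as:1}. Let $\cW$ be its subspace. Its classes are the groups of nodes with the same continuous-time force of infection, and all of them are active by Lemma~\ref{lem:basic}. In case 2), use Theorem~\ref{thm:disc} to choose one of the given $h$ that is regular for the union. In either case the data span $\cW$, so the functional
\[
\ell=\1^\top p-\1^\top p'
\]
vanishes on $\cW$. The functional $\1^\top p$ is nonzero at $Vz^0\in\cW$, so $\bar p$ is not identically zero on the data. Since $\bar r$ grows at rate $\gamma\bar p$, we get $\gamma=\gamma'$.

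Let $C$ be a class of the union. Let $\mu$ and $\mu'$ be the sums of $s_i^0$ over its nodes in the first and second network. The equations $\ell(Vv_C)=0$ and $\ell(V^2v_C)=0$ read
\[
\sigma\mu=\sigma'\mu',\qquad \sigma(\sigma+\gamma)\mu=\sigma'(\sigma'+\gamma)\mu' .
\]
As $\mu+\mu'>0$, they give $\sigma=\sigma'$ and $\mu=\mu'$. Then $\ell(Vz^0)=0$ gives $\epsilon=\epsilon'$.

Since $0<\epsilon<1$, the number $\mu$ fails to be an integer exactly when $o\in C$, and $\mu'$ exactly when $o'\in C$. So $o$ and $o'$ lie in one class, and every class has equally many nodes in the two networks. Lemma~\ref{lem:eq}, with $O=\{o,o'\}$, shows that splitting off $O$ gives an equitable partition of the union. Its restrictions to the two networks therefore have the same cell sizes and quotient matrices. Each restriction groups the nodes by their force of infection and splits off the seed. By Lemma~\ref{lem:eq} applied to each model, the restrictions are $\Pi$ and $\Pi'$.
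\end{proof}

The condition on the partitions in 3) is the rooted, weighted form of fractional isomorphism \cite{rsu}. Suppose that every cell of $\Pi$ is a single node. Then, among $n$-node models that satisfy both assumptions, the two continuous-time curves $\bar p$ and $\bar r$ determine $K^E$, $K^P$, $\sigma$, $\gamma$ and the initial state, up to renumbering the nodes.

\section{Examples}\label{sec:ex}

Rank cannot be judged reliably from simulations of these models, so we illustrate the results with exact examples. The last three show that the restrictions in Theorems~\ref{thm:span}--\ref{thm:color} are needed.

\emph{The seed matters.} Let $A^0$ join a hub to six towns. Let $A^1$ be the ring $1,2,\dots,6$, and let $A^2$ consist of the triangles $1,3,5$ and $2,4,6$. Take unit weights and positive rates shared by all nodes. If the outbreak starts at the hub, the towns form one cell and $A^1H=A^2H$. The two transportation networks have no edge in common, yet their rates cannot be separated. If the outbreak starts in a town $o$, the vectors $A^l\1_{\{o\}}$ have disjoint nonempty supports, and all infection rates are identifiable by Theorem~\ref{thm:id}.

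\emph{The nonlinearity matters.} Take homogeneous SEIR spread on an undirected star with distinct edge weights, seeded at its center $o$. The space $F=\spn\{\1_{\{o\}},A^0\1_{\{o\}}\}$ is invariant under $A^0$. So the linearization $\dot z=M(\1)z$ stays in the four-dimensional space $\hat F$. Color refinement separates all nodes, so the solution of \eqref{eq:cont} spans $\RR^{2n}$.

\emph{General initial states.} Take the SIR model with $n\ge3$, $K=\beta\1\1^\top$, a common $\gamma$, $r^0=\0$, and distinct $p_i^0\in(0,1)$. No two nodes start alike. However, there is only one class, and $\cW=\spn\{\1,p^0\}\ne\RR^n$. So equitable partitions are not the only obstruction. The SIS equation $\dot p=\beta(\1^\top p)(\1-p)-\gamma p$ preserves the same plane, so Conjecture 3.3 in the arXiv version of \cite{kh} also needs amending for such initial states.

\emph{Exceptional sampling parameters.} Take the SEIR model with $n=2$, $L=0$, $A^0=\1\1^\top$ and $\sigma=\gamma=\frac12$. Let $B^{E,0}=\diag(0,\frac18)$ and $B^0=\diag(\frac14,\frac18)$. Let the initial levels $(s,e,p,r)$ be $(\frac12,\frac12,0,0)$ at node 1 and $(\frac{15}{32},\frac9{32},\frac14,0)$ at node 2. Then $\iota^0=(\frac{16}{256},\frac{33}{256})$, so there are two active classes and $\cW=\RR^4$. The value $h=1$ is admissible, and it gives
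\[
\iota_1^{k+1}=\tfrac14\1^\top p^{k+1}=\tfrac18\1^\top(e^k+p^k)=\iota_2^k .
\]
Node 2 starts in the state that node 1 reaches at $k=1$, so by induction it stays one step ahead. Hence $p_2^k=p_1^{k+1}=\frac12(e_1^k+p_1^k)$ for all $k$, and $h=1$ is not regular.

\emph{No recovery.} Take the SIR model with $\gamma=\0$, and let $K$ have the rows $(1,0,0)$, $(0,1,0)$ and $(1,1,0)$. One solution of \eqref{eq:cont} is
\[
s_1=\frac1{1+2\exp t},\qquad s_2=\frac1{1+\exp t},\qquad s_3=s_1s_2,\qquad p=\1-s .
\]
The three forces of infection are distinct and positive at $t=0$, so the refinement gives $\RR^3$. However, $s_3=2s_1-s_2$, and so $p_3=2p_1-p_2$. Thus Theorem~\ref{thm:span} fails without recovery.

\section{Conclusion}

Under Assumption~\ref{as:1}, we have determined the span of every outbreak of the networked SIR and SEIR models, in continuous time and for all but finitely many sampling parameters. This replaces rank conditions on the data by conditions on the model, which for single-source outbreaks come down to color refinement. The results concern exact data and do not remove the ill-conditioning described in \cite{prasse,kh}. It remains open to bound the time $k_0$ in Theorem~\ref{thm:disc}, and to decide whether an admissible $h$ with $h\sigma<1$ can fail to be regular under Assumption~\ref{as:2}.

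\end{document}
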